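# UNIFORM CONVERGENCE OF PSEUDO-TRANSIENT CONTINUATION FOR STIFF PROBLEMS OF PARABOLIC TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that pseudo-transient continuation, with exact Jacobians and the step-based time step rule SER-B, converges to the steady state selected by the dynamics, with constants that do not depend on the stiffness or the dimension. We assume that the Jacobian is Lipschitz continuous and sectorial in a pair of norms, that the trajectory has bounded length and stays away from other steady states, and that its limit is linearly stable. If the steps are scaled to a sufficiently small length $h$, an error $\tau$ is reached in $O(1/h+\log^2(1/h)\log(1/\delta_0)+\log\log(1/\tau))$ iterations, where $\delta_0$ is the first time step. One consequence is a mesh-independent iteration count for divergence-free Galerkin discretizations of Navier–Stokes flows that start from rest, remain regular, and approach a linearly stable state. The classical residual-based rule SER-A satisfies no such theorem. On slow-fast systems with time scale ratio $\varepsilon$ that meet a curvature condition, it needs at least of the order of $\varepsilon^{-1/3}$ steps from some initial points, and from every point near the slow manifold if the growth of the time step is limited. Without that limit, small random perturbations of the time step make the expected count polylogarithmic in $1/\varepsilon$.

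**Key words.** Pseudo-transient continuation, switched evolution relaxation, stiffness, mesh independence, singular perturbation, Navier–Stokes equations

**AMS subject classifications.** 65H10, 65H20, 65L04, 65M12

## 1. Introduction.

In this paper we bound the cost of pseudo-transient continuation (Ψtc) on stiff problems. The method is used on such problems because it can take time steps far beyond the stability limit of an explicit integrator. The convergence proofs in [13, 14], however, compare the early iterates with those of the forward Euler method. They require time steps below $1/\|F'\|$ throughout the transient, and so do not show that Ψtc crosses the transient any faster than explicit integration.

Kelley, Liao, Qi, Chu, Reese, and Winton [14] point to two further gaps. Their theory says little about how to choose the first time step. It also covers only the residual-based rule SER-A, although the step-based rule SER-B did very well in all of their computations, and they ask why. We show that these questions have a common answer. For a large class of stiff problems, the behavior of SER-B is controlled by the length of the trajectory, uniformly in the stiffness. That of SER-A is not.

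The rest of this section describes the two rules and earlier work. In § 2 we prove the convergence theorem for SER-B. In § 3 we analyze SER-A on slow-fast systems. In § 4 we verify the assumptions of § 2 for slow-fast systems and for the Navier–Stokes equations.

### 1.1. Ψtc and Its Time Step Rules.

Let $u(t)\in R^N$ solve

$$u'=-F(u),\qquad u(0)=u_0. \tag{1.1}$$

The goal is to compute $u^*=\lim_{t\to\infty}u(t)$, and not merely some root of $F$. The Ψtc iteration is

$$u_{n+1}=u_n+s_n,\qquad (\delta_n^{-1}I+F'(u_n))s_n=-F(u_n). \tag{1.2}$$

We write $t_n=\delta_0+\dots+\delta_{n-1}$. The iteration stops if it lands on a root.

Switched evolution relaxation [18], called SER-A in [14], is the rule

$$\delta_n=h/\|F(u_n)\|,\qquad h=\delta_0\|F(u_0)\|. \tag{1.3}$$

SER-B [11, 14] uses the step in place of the residual:

$$\delta_{n+1}=\min\big(h\,\delta_n/\|s_n\|,\ \gamma\delta_n\big),\qquad 2\le\gamma\le\infty. \tag{1.4}$$

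Here $h$ is the unit in which steps are measured, which is $1$ in [14]. The growth limit $\gamma=2$ is suggested in [14, § 2.1.1], and $\gamma=\infty$ means that there is no limit.

Since $s_n/\delta_n=-(F(u_n)+F'(u_n)s_n)$, SER-B is SER-A with the new residual replaced by its linear prediction. The two differ by a term of second order in $s_n$. On a stiff problem that term can be multiplied by the stiffness.

### 1.2. Earlier Work.

Convergence of SER-A for a fixed problem was proved in [13], and extended to differential algebraic equations, semismooth nonlinearities, and constraints in [4, 6, 14]. Deuflhard [5] derived adaptive time steps from a contractivity analysis of the residual. Related strategies for elliptic problems appear in [2, 20]. Nearly mesh-independent counts for a pseudo-time iteration are observed numerically in [22]. The classical mesh-independence principle [1] concerns Newton's method near a solution.

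Iteration (1.2) is the linearly implicit Euler method. Stiffness-independent error bounds for such methods are known for singular perturbation problems [9] and parabolic problems [16], and [7] treats the backward Euler method with variable steps for fully nonlinear parabolic problems. Those results bound the error for a given time grid in terms of the regularity of the solution in time. Here the iteration creates its own grid, the step ratios may be unbounded, and we assume no uniform modulus of continuity in time. The main task is to bound the number of steps.

We use the framework for fully nonlinear parabolic equations in [17]. We also use Kato's device of slowly varying norms [12] (see [8] for related stability results), and the piecewise linear interpolant familiar from a posteriori error analysis [19]. We are not aware of an earlier stiffness-independent bound on the number of iterations for either form of SER.

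## 2. Convergence of SER-B.

We work with two norms on $R^N$, extended to $C^N$ in the usual way. The norm $\|\cdot\|$ measures states and is the one in (1.4). A weaker norm $|\cdot|$ measures residuals. It appears only in the analysis, and the user need not know it. For $\Gamma\ge1$ let

$$S=\{v \mid \inf_{t\ge0}\|v-u(t)\|\le 1/\Gamma\}.$$

**Assumption 2.1.** *$F$ is continuously differentiable near $S$, $u(t)\to u^*$, and the following hold for all $v,w\in S$ and all $z$.*

1. *$|z|\le\Gamma\|z\|$, $\ |F'(v)z|\le\Gamma\|z\|$, and $|(F'(v)-F'(w))z|\le\Gamma\|v-w\|\,\|z\|$.*
2. *$\|z\|\le\Gamma|(\lambda I+F'(v))z|$ if $\operatorname{Re}\lambda\ge\Gamma$. For $v=u^*$ this holds whenever $\operatorname{Re}\lambda\ge0$.*
3. *$\int_0^\infty\|u'(t)\|\,dt\le\Gamma$ and $\|v-u^*\|\le\Gamma|F(v)|$.*

For a discretized parabolic equation one may think of the $H^1$ and $H^{-1}$ norms. For a system $Du'=-G(u)$ with an ill-conditioned matrix $D$, one takes $|z|=\|Dz\|$. Part 2 allows unstable eigenvalues along the trajectory. The second half of Part 3 keeps the trajectory away from other steady states, as (2.7) of [14] does.

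Nothing is assumed about the size of $\|F'\|$, the size of $\|u'\|$, or the number of time scales.

**Theorem 2.1.** *Let Assumption 2.1 hold. There are $h_0,C>0$, depending only on $\Gamma$, with the following property. Let $0<h\le h_0$, and let $0<\delta_0\le h$ be such that $\|s_0\|\le h$. Then the iteration (1.2), (1.4) is well defined and converges to $u^*$. For $0<\tau<1/10$ we have $\|u_n-u^*\|\le\tau$ whenever*

$$n\ge C\Big(\frac1h+\log^2\frac1h\,\log\frac1{\delta_0}+\phi(\tau)\Big), \tag{2.1}$$

*where $\phi(\tau)=\log\log(1/\tau)$ if $\gamma=\infty$, and $\phi(\tau)=\log(1/\tau)$ otherwise.*

In this section $C$ and $c$ denote positive constants that depend only on $\Gamma$, and "small" has the same meaning.

### 2.1. Linear Estimates.

Let $X=(R^N,\|\cdot\|)$ and $Y=(R^N,|\cdot|)$. For a matrix $B$ put

$$[B]_t=\|B\|_{X\to X}+\|B\|_{Y\to Y}+t\|B\|_{Y\to X}.$$

Let $T_v(t)=\exp(-tF'(v))$ and $R_v(\delta)=(I+\delta F'(v))^{-1}$. We consider a global and a local case:

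- (G) $v,w\in S$, $\ \mu=\Gamma$, and $0<\delta\le1/(2\Gamma)$;
- (L) $v,w\in\mathcal B$, $\ \mu=-\beta$, and $\delta>0$.

Here $\mathcal B\subset S$ is a ball about $u^*$. Its radius and $\beta>0$ depend only on $\Gamma$, and are fixed in the next proof.

**Lemma 2.2.** *In both cases,*

$$[T_v(t)]_t\le Ce^{\mu t},\qquad [T_v(t)-T_w(t)]_t\le Ce^{\mu t}\|v-w\|, \tag{2.2}$$

$$\|R_v(\delta)z\|\le C\min(\|z\|,|z|/\delta),\qquad \|R_v(\delta)-R_w(\delta)\|_{X\to X}\le C\|v-w\|. \tag{2.3}$$

*If $v\in S$, $\Pi=\prod_jR_v(\delta_j)$, and $\Delta=\sum_j\delta_j\le1/(2\Gamma)$, then*

$$\|\Pi z\|\le C\min(\|z\|,|z|/\Delta). \tag{2.4}$$

*Proof.* Let $G_v=(\lambda I+F'(v))^{-1}$. Parts 1 and 2 of the assumption, with the identities $\lambda G_v=I-G_vF'(v)=I-F'(v)G_v$, give

$$\|G_v\|_{Y\to X}+(1+|\lambda|)\big(\|G_v\|_{X\to X}+\|G_v\|_{Y\to Y}\big)\le C$$

for $\operatorname{Re}\lambda\ge\Gamma$. By perturbation from $u^*$, the same bound holds for $\operatorname{Re}\lambda\ge0$ and $v$ in a small ball $\mathcal B$. A Neumann series extends the bound to a sector $|\arg(\lambda-\mu)|\le\pi/2+c$, where in case (L) $\beta$ is small.

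Since $G_v-G_w=G_v(F'(w)-F'(v))G_w$, this difference obeys the same bound with an extra factor $\|v-w\|$. Taking $\lambda=1/\delta$ gives (2.3). For (2.2), integrate $e^{\lambda t}G_v$ and $e^{\lambda t}(G_v-G_w)$ over the two edges of the sector, joined by the arc $|\lambda-\mu|=1/t$.

Now $R_v(\delta)=\int_0^\infty\delta^{-1}e^{-t/\delta}T_v(t)\,dt$. Hence $\Pi$ is the expected value of $T_v(\Theta)$, where $\Theta$ is a sum of independent exponential variables with means $\delta_j$. We have $\mathbf Ee^{\Gamma\Theta}=\prod(1-\Gamma\delta_j)^{-1}\le2$, which gives the first bound in (2.4).

If some $\delta_j\ge\Delta/4$, the second bound follows by applying (2.3) to that factor and the first bound to the others. Otherwise $\sum_{i<j}\delta_i\delta_j\ge3\Delta^2/8$, and

$$\mathbf E\,\frac{e^{\Gamma\Theta}}{\Theta}=\int_{-\Gamma}^\infty\prod_j(1+x\delta_j)^{-1}dx\le2\Gamma+\int_0^\infty\frac{dx}{1+3x^2\Delta^2/8}\le\frac C\Delta .$$

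The second bound now follows from (2.2). □

In either case define

$$\|z\|_v=\sup_{t\ge0}e^{-\mu t}\|T_v(t)z\|.$$

By (2.2),

$$\|z\|\le\|z\|_v\le C\|z\|,\qquad \|z\|_w\le(1+C\|v-w\|)\|z\|_v,\qquad \|T_v(t)z\|_v\le e^{\mu t}\|z\|_v. \tag{2.5}$$

The next lemma shows that parabolic smoothing survives along a path of bounded length, however quickly the path is traversed.

**Lemma 2.3.** *Let $v(\cdot)$ be a continuous path of length $\ell$ on $[\sigma,t]$, lying in $S$ in case (G) or in $\mathcal B$ in case (L). The propagator $\Phi$ of $z'=-F'(v(\cdot))z$ satisfies*

$$\|\Phi(t,\sigma)z\|\le Ce^{C\ell+\mu(t-\sigma)}\min\big(\|z\|,\ |z|/(t-\sigma)\big).$$

*Proof.* For $a\ge0$ let

$$\|z\|_{v,a}=\sup_{t\ge0}e^{-\mu t}\big(|T_v(t)z|+(a+t)\|T_v(t)z\|\big).$$

By (2.2) this norm is equivalent to $|z|+a\|z\|$, uniformly in $a$, and replacing $v$ by $w$ changes it by a factor of at most $1+C\|v-w\|$. By definition, $\|T_v(b)z\|_{v,a+b}\le e^{\mu b}\|z\|_{v,a}$.

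Replace the path by a piecewise constant one on a partition of $[\sigma,t]$. Apply these inequalities, starting from $a=0$, and those of (2.5) on each piece. The changes of norm contribute a factor of at most $e^{C\ell}$. Refining the partition gives both bounds. □

The derivative of a solution of (1.1) satisfies $u'(t)=\Phi(t,\sigma)u'(\sigma)$. This has two consequences. In case (G), integration over $\sigma\in[0,t]$ and Part 3 give

$$t\|u'(t)\|\le Ce^{\Gamma t}. \tag{2.6}$$

In case (L), the speed decays exponentially for as long as the solution remains in $\mathcal B$ and has traveled a distance of at most one. So, for small $a$, any solution satisfies

$$\|u(\sigma)-u^*\|+\|u'(\sigma)\|\le a\quad\Longrightarrow\quad\int_\sigma^\infty\|u'\|\,dt\le Ca. \tag{2.7}$$

This implication uses only Parts 1 and 2 of the assumption near $u^*$.

### 2.2. Estimates for the Steps.

Let $w_n=s_n/\delta_n$ be the discrete velocity. If the step lies in $S$, then (1.2) and Taylor's theorem give

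$$F(u_{n+1})=-w_n+d_n,\qquad |d_n|\le\Gamma\|s_n\|^2,\qquad w_{n+1}=R_{u_{n+1}}(\delta_{n+1})(w_n-d_n). \tag{2.8}$$

Rule (1.4) says that $\delta_{n+1}=\min(h/\|w_n\|,\gamma\delta_n)$. So (2.3) implies $\|s_{n+1}\|\le C(h+\|s_n\|^2)$. For small $h$, induction gives a constant $C_0\ge1$ such that

$$\|s_n\|\le C_0h,\qquad \delta_{n+1}\ge\delta_n/C_0, \tag{2.9}$$

as long as every step lies in $S$ and falls under case (G) or (L).

Let $m$ be the least even integer with $m\ge\log^2(1/h)$. The next lemma shows that the iteration cannot maintain a high speed while staying in a small set.

**Lemma 2.4.** *Let $h$ be small and $k\le n<k+2m$. Suppose that $u_k$ is within $1/(2\Gamma)$ of the trajectory, that (2.9) holds for steps $k,\dots,n$, and that $\Delta=t_{n+1}-t_k\le1/(2\Gamma)$. Let $D=\max_{k\le j\le n+1}\|u_j-u_k\|$. Then there is $C_1\ge1$, depending only on $\Gamma$, such that*

$$\delta_j\ge c\,\delta_i\quad(k\le i\le j\le n+1),\qquad\text{and}\qquad \Delta\|w_n\|\le C_1D. \tag{2.10}$$

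*Proof.* By (2.9), $D\le Cmh$. Put $J=F'(u_k)$ and $R_j=R_{u_k}(\delta_j)$. From (2.8), (2.3), and (2.9),

$$\|w_j-R_jw_{j-1}\|\le CD\|w_{j-1}\|+C\|s_{j-1}\|^2/\delta_j\le Cmh\|w_{j-1}\|.$$

Products of the $R_j$ are bounded by (2.4), and $m^2h$ is small. Hence $\|w_j\|\le C\|w_i\|$ for $k\le i\le j\le n$. It follows that $h/\|w_j\|\ge h\delta_i/(C\|s_i\|)\ge c\delta_i$, and so $\delta_{j+1}\ge\min(c\delta_i,\delta_j)$. Induction on $j$ proves the first assertion. In particular $\Delta\le Cm\delta_n$.

For the second assertion we compare with the linearized problem. Let $a_k=0$ and

$$\hat w_j:=\frac{a_{j+1}-a_j}{\delta_j}=-F(u_k)-Ja_{j+1}. \tag{2.11}$$

By (2.8), the vectors $u_j-u_k$ satisfy (2.11) up to a defect of size $CD^2$ in $Y$. By (2.3) and (2.4), $\|u_j-u_k-a_j\|\le CmD^2$. Since $m^3h$ is small,

$$\|a_j\|\le2D,\qquad \Delta\|w_n-\hat w_n\|\le Cm^2D^2\le D.$$

Next, $\hat w_n=-\Pi F(u_k)$ with $\Pi=R_n\cdots R_k$. Multiply (2.11) by $\delta_j$, sum over $j$, and apply $\Pi$ to obtain

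$$\Delta\hat w_n=\Pi a_{n+1}+\Pi J\sum_{j=k}^n\delta_ja_{j+1}.$$

The vector $J\sum\delta_ja_{j+1}$ has norm at most $C\Delta D$ in $Y$. So (2.4) gives $\Delta\|\hat w_n\|\le CD$. □

### 2.3. Proof of Theorem 2.1.

Let $\nu\in(0,1)$ be a small constant. It will be fixed in the local phase, by an argument that does not involve the constants below. The global phase consists of the steps up to and including the first index $n_1$ with $\|w_{n_1}\|\le\nu$. In this phase $\delta_n\le h/\nu$.

Put $t^*=2+2C_1\Gamma/\nu$. By (2.6) there is $C_2\ge1$ with $t\|u'(t)\|\le C_2$ on $[0,t^*]$. Put $c_1=1/(4C_1C_2)$. Let $U(t)$ be the piecewise linear interpolant of the points $(t_n,u_n)$.

We show by induction that, for a constant $C_3$ and all $n\le n_1+1$,

$$\|U(t)-u(t)\|\le E:=C_3h\log(1/h)\quad(t\le t_n),\qquad \delta_j\ge c_1ht_j\quad(j\le n). \tag{2.12}$$

We will use repeatedly that $E/(mh)\to0$ as $h\to0$. The claim is trivial for $n=0$. Assume it for some $n\le n_1$. Then step $n$ falls under case (G), lies in $S$, and satisfies (2.9). Lemma 2.4 applies to any run of at most $2m$ of the steps taken so far.

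*The elapsed time.* Divide the steps into consecutive blocks of $m$. Let $\Delta_i\le mh/\nu\le1/4$ be the duration of block $i$, and let $\ell_i$ be the length of the exact trajectory over the same time interval.

Consider a block that starts at a time $t\ge1$ and is complete before step $n$. By (2.10) and (2.12), $\nu\Delta_i\le C_1(\ell_i+2E)$ and $\Delta_i\ge c_1mh$. For small $h$ this gives $\nu\Delta_i\le2C_1\ell_i$. Since $\sum\ell_i\le\Gamma$, we conclude that $t_{n+1}\le t^*$.

*The distance to the trajectory.* Let $z=U-u$. By (2.8), $z'+F'(u)z=G$, where on step $j$

$$G=\big(F(U)-F(u_{j+1})+d_j\big)-\big(F(U)-F(u)-F'(u)z\big).$$

Fix $t\le t_{n+1}$ such that $Z=\max_{[0,t]}\|z\|\le1/\Gamma$. Then $|G|\le C(h+Z^2)$ on $[0,t]$, and

$$z(t)=\int_0^t\Phi(t,\sigma)G(\sigma)\,d\sigma.$$

Split the integral at $t'=(1-h^2/2)t$. By Lemma 2.3, the part over $[0,t']$ has norm at most $C(h+Z^2)\log(1/h)$.

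Since $\delta_j\ge h^2t_j$, the interval $[t',t]$ contains at most one grid point. On this interval $U$ has length at most $Ch$, and $u$ has length at most $Ch^2$ by (2.6). So the total variation of $G$ in $Y$ is at most $Ch$ there.

Let $y=(\Gamma I+F'(u))^{-1}G$. On $[t',t]$ the supremum and the total variation of $y$ in $X$ are at most $C(h+Z^2)$. Moreover,

$$\Phi(t,\sigma)G(\sigma)=\partial_\sigma\big(e^{\Gamma\sigma}\Phi(t,\sigma)\big)\,e^{-\Gamma\sigma}y(\sigma).$$

Integration by parts therefore bounds the remaining integral by $C(h+Z^2)$. Hence

$$\|z(t)\|\le C(h+Z^2)\log(1/h),$$

with $C$ independent of $C_3$. Take $C_3=2C$. Since $z$ is continuous and $z(0)=0$, for small $h$ we get $\|z\|\le E$ on $[0,t_{n+1}]$.

*The next time step.* If $\delta_{n+1}=\gamma\delta_n$, then $\delta_{n+1}\ge c_1ht_n+\delta_n\ge c_1ht_{n+1}$. Otherwise we must show that $t_{n+1}\|w_n\|\le1/c_1$. Apply Lemma 2.4 with $k=\max(0,n+1-m)$.

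If $t_k\le t_{n+1}/2$, then $t_{n+1}\|w_n\|\le2C_1D\le1$. If not, the run has $m$ steps, so $\Delta\ge c_1mht_k$. Also $D\le C_2\Delta/t_k+2E$. Therefore

$$t_{n+1}\|w_n\|\le\frac{2t_kC_1D}{\Delta}\le2C_1C_2+\frac{4C_1E}{c_1mh}\le\frac1{c_1}.$$

This completes the induction.

*The number of steps in the global phase.* Let blocks $i$ and $i+1$ be complete blocks of the global phase, and put $D_i=\ell_i+\ell_{i+1}+2E$. Apply Lemma 2.4 from the start of block $i$. Every step $j$ of block $i+1$ satisfies

$$\delta_j\ge\min\big(h\Delta_i/(C_1D_i),\ 2\delta_{j-1}\big).$$

The last time step of block $i$ is at least $c\Delta_i/m$. Since $2^{m/2}c\ge8$, each of the last $m/2$ time steps of block $i+1$ is at least $\min(h\Delta_i/(C_1D_i),\,8\Delta_i/m)$. So, for small $h$,

$$1+\log\frac{\Delta_i}{\Delta_{i+1}}\le\frac{\Delta_i}{\Delta_{i+1}}\le\frac{2C_1(\ell_i+\ell_{i+1})}{mh}+\frac12 .$$

Sum over $0\le i<I$ and use $\Delta_0\ge\delta_0$ and $\Delta_I\le1$. This gives $I\le C/(mh)+2\log(1/\delta_0)$. Hence $n_1$ is finite and

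$$n_1\le C\big(1/h+m\log(1/\delta_0)\big). \tag{2.13}$$

*The local phase.* By (2.8) and Part 3, both $u_{n_1}$ and $u_{n_1+1}$ are within $C(\nu+h)$ of $u^*$. We now use the norms (2.5) of case (L), in which

$$\|R_v(\delta)z\|_v\le(1+\beta\delta)^{-1}\|z\|_v.$$

Let $b_n=\|w_n\|_{u_n}$. While the iterates remain in $\mathcal B$, (2.3), (2.5), (2.8), and (2.9) give

$$(1+\beta\delta_{n+1})b_{n+1}\le(1+C\|s_n\|)b_n+C(1+\beta\delta_{n+1})\frac{\|s_n\|^2}{\delta_{n+1}}\le b_n+C(b_n+h)\|s_n\|.$$

Put $W_n=b_n+\frac\beta2\|s_n\|$. If $C(b_n+h)\le\beta/2$, the last inequality implies

$$W_{n+1}+\tfrac\beta2\|s_{n+1}\|\le W_n.$$

We have $W_{n_1}\le C(\nu+h)$, and none of these constants depends on $\nu$. We can therefore fix $\nu$ so small that, for small $h$, induction keeps every later iterate in $\mathcal B$ and gives $\sum_{n\ge n_1}\|s_n\|\le1$.

By (1.4),

$$1+\log(\delta_n/\delta_{n+1})\le\delta_n/\delta_{n+1}\le\|s_n\|/h+1/2.$$

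Summing gives $\log(\delta_n/\delta_{n_1})\ge(n-n_1)/2-1/h$. Also $\delta_{n_1}\ge h^2\delta_0$ by (2.12). So $\delta_n\ge h^{-2}$ for all $n\ge n_2$, where $n_2$ satisfies a bound of the form (2.13).

Let $e_n=u_n-u^*$. Part 3 and (2.8) give

$$\|e_{n+1}\|\le C\|s_n\|(\delta_n^{-1}+\|s_n\|),$$

and (2.3) gives $\|s_n\|\le C|F(u_n)|\le C\|e_n\|$. Put $q_n=\|e_n\|+\delta_n^{-1}$. For $n>n_2$ we obtain

$$q_n\le Ch^2,\qquad \|e_{n+1}\|\le Cq_n\|e_n\|\le\|e_n\|/2 .$$

This proves (2.1) with $\phi(\tau)=\log(1/\tau)$. If $\gamma=\infty$, then $\delta_{n+1}^{-1}=\|s_n\|/(h\delta_n)$, and so $q_{n+1}\le(C/h)q_n^2$. Since $(C/h)q_n\le1/2$, the convergence is r-quadratic, and (2.1) holds with $\phi(\tau)=\log\log(1/\tau)$. □

### 2.4. Remarks.

**2.4.1. The First Time Step.** The condition on $\delta_0$ can be enforced by trial: start with $\delta_0=h$ and halve it until $\|s_0\|\le h$. By (2.3) the result is at least $\min(h,\,ch/\|F(u_0)\|)$. An initial layer therefore adds at most a term logarithmic in $\|F(u_0)\|$ to the count. The term $1/h$ in (2.1) cannot be improved, because no step is longer than $C_0h$.

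**2.4.2. The Need for $h$, and TTE.** A small $\delta_0$ and a growth limit cannot replace a small $h$. Let $N=1$ and $u_0=0$. Let $F$ be smooth, equal to $-1$ outside $(1,1.1)$, and have a simple first zero $u^*$ in that interval.

Take $h=1$, $\gamma=2$, and $\delta_0=1.5/(2^k-1)$ for any $k\ge2$. The time step doubles until $u_k=1.5$, while $u_{k-1}<0.75$. The iteration passes over $u^*$ and tends to infinity.

The same happens for the temporal truncation error rule TTE [14, 15], with any tolerance, if it is started with $\delta_1=2\delta_0$ and limited by $\gamma=2$. All of its second differences vanish in this example. So TTE satisfies no analogue of Theorem 2.1 without a further safeguard.

## 3. SER-A for Slow-Fast Systems.

Consider

$$x'=-f(x,y),\qquad \varepsilon y'=-g(x,y), \tag{3.1}$$

so that $u=(x,y)$ and $F=(f,g/\varepsilon)$. The dimensions of $x$ and $y$ are arbitrary, $f$ and $g$ are $C^3$, and $\|\cdot\|$ is the Euclidean norm.

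Let $y=\psi(x)$ be a smooth branch of solutions of $g=0$, and let $\bar x(t)$ solve the reduced equation $\bar x'=-f(\bar x,\psi(\bar x))$. Define

$$p(x)=(f,\psi'f),\qquad b(x)=\tfrac12g''[p,p],$$

with $f$ and $g''$ evaluated at $(x,\psi(x))$. The vector $b$ vanishes only if the slow manifold has zero normal curvature in the direction of the flow, or the flow is at rest.

**Assumption 3.1.** *For $0\le t\le T$, the eigenvalues of $g_y(\bar x(t),\psi(\bar x(t)))$ have positive real parts, and $b(\bar x(t))\ne0$.*

Let $n_T$ be the least $n$ with $t_n\ge T$. The proof below shows that the iterates follow the reduced trajectory, so $n_T$ is the number of steps spent on this part of the transient.

**Theorem 3.1.** *Let Assumption 3.1 hold, and fix a sufficiently small $h$. There are $\varepsilon_0,K>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and initial points with $x_0=\bar x(0)$ and $\|y_0-\psi(x_0)\|\le h^2$.*

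1. *Let $1\le\gamma<\infty$. For every such initial point, any time steps with $\delta_n\|F(u_n)\|\le h$ and $\delta_{n+1}\le\gamma\delta_n$ have $n_T\ge T\varepsilon^{-1/3}/(2\gamma)$.*
2. *For some such initial point, SER-A (1.3) has $n_T\ge\varepsilon^{-1/3}/K$.*
3. *Let $\delta_n=e^{-\eta\xi_n}h/\|F(u_n)\|$, where $0<\eta\le1/2$ and the $\xi_n$ are independent and uniform on $[0,1]$. For every such initial point,*
$$\mathbf E\,n_T\le\big(\eta^{-1}\log(1/\varepsilon)\big)^K.$$

Part 3 is a smoothed bound in the sense of [21]. The idea behind all three parts is as follows. If $\varepsilon\|F(u_n)\|=\varepsilon^{a}$, then SER-A changes $a$ approximately by the tent map $a\mapsto\min(2a,2-2a)$. Long steps occur only when $a$ is near $1$. The unstable fixed point $a=2/3$ corresponds to $\delta\approx\varepsilon^{1/3}$. The expansion of the tent map carries a randomly perturbed orbit to the long steps, while a growth limit prevents it from reaching them.

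*Proof.* Write

$$r=g(u),\qquad \rho=\varepsilon\|F(u)\|,\qquad \alpha=\varepsilon/\delta,\qquad \theta=1/(1+\alpha),$$

and use the subscript $+$ for the next iterate. Take $\varepsilon\le h^2$. Until further notice, constants are independent of both $\varepsilon$ and $h$. The step satisfies

$$s_x=-\delta(f+f's),\qquad(\alpha I+g_y)s_y=-r-g_xs_x,\qquad r_+=-\alpha s_y+\tfrac12g''[s,s]+O(\|s\|^3). \tag{3.2}$$

Near the reduced trajectory $f$ is bounded away from zero, so $\delta\|F\|\le h$ implies $\delta\le Ch$. Then (3.2) is uniquely solvable, with $\|s_x\|\le C\delta$ and $\|s_y\|\le C\theta(\|r\|+\delta)$.

The Lyapunov equation provides inner product norms $\|\cdot\|_x$, smooth in $x$, in which $g_y$ is uniformly coercive. In these norms $\alpha(\alpha I+g_y)^{-1}$ has norm at most $1-c\theta$. Since $\delta\le Ch\theta$, (3.2) gives, for $\|r\|\le h$,

$$\|r_+\|_{x_+}\le(1+C\delta)\big((1-c\theta)\|r\|_x+C\theta(\varepsilon+\|r\|^2+h^2)\big)\le(1-c\theta/2)\|r\|_x+C\theta h^2.$$

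Also $x_+=x-\delta f(x,\psi(x))+O(\delta h)$. By induction and Gronwall's inequality,

$$\|r_n\|\le Ch^2,\qquad x_n=\bar x(t_n)+O(h).$$

These estimates hold slightly beyond time $T$, because Assumption 3.1 does.

If $\delta^2\ge\varepsilon$, then $\|r\|\le h\varepsilon/\delta\le\delta$ and $s=-\delta p+O(\|r\|+\delta^2)$. Hence

$$r_+=\delta^2b(x)+O(\varepsilon+\delta^3). \tag{3.3}$$

*Part 1.* If $\delta_n\ge\varepsilon^{1/3}$, then (3.3) gives $\|r_{n+1}\|\ge c\delta_n^2$, and so $\delta_{n+1}\le h\varepsilon^{1/3}/c\le\varepsilon^{1/3}$. Otherwise $\delta_{n+1}\le\gamma\varepsilon^{1/3}$. Thus every time step after the first is at most $\gamma\varepsilon^{1/3}$. The first is at most $Ch\le T/2$, and the bound follows.

*Part 2.* Put $\zeta_n=\delta_n\varepsilon^{-1/3}$. By (3.3) there is $K_0>1$, depending on $h$, such that

$$\zeta_n^{-2}/K_0\le\zeta_{n+1}\le K_0\zeta_n^{-2}$$

whenever $\zeta_n$ lies in a given compact subset of $(0,\infty)$ and $\varepsilon$ is small enough. The constant $K_0$ does not depend on that subset. So the two endpoints of $\mathcal I=[1/(2K_0),2K_0]$ are mapped to opposite sides of $\mathcal I$.

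Move $y_0$ along a segment of length $h^2$ starting at $\psi(x_0)$. Then $\zeta_0$ passes continuously from above $\mathcal I$ to below it. So there is a closed subsegment on which $\zeta_0$ stays in $\mathcal I$ and attains both endpoints. By continuity this contains a subsegment on which $\zeta_1$ does the same, and so on. We can continue as long as $2K_0n\varepsilon^{1/3}<T$. Any point of the last subsegment has the required property.

*Part 3.* Now $\delta=\omega h\varepsilon/\rho$ with $\omega=e^{-\eta\xi}\in[1/2,1]$, and $c\varepsilon\le\rho\le Ch^2$. From (3.2),

$$\rho_+\le C(\rho^2/h+\delta^2+\varepsilon)\le\rho/2+C(\delta^2+\varepsilon). \tag{3.4}$$

From here on constants may depend on $h$. If $\delta^2\le\varepsilon$, then (3.2) also gives

$$r_+=Q(r)+O(\varepsilon+\|r\|^3),\qquad Q(r)=\frac{\|r\|Ar}{\omega h}+\tfrac12g_{yy}[Ar,Ar], \tag{3.5}$$

where $A=g_y^{-1}$ and $g_{yy}$ are evaluated at $(x,\psi(x))$. Since $h$ is small, $c\|r\|^2\le\|Q(r)\|\le C\|r\|^2$.

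Let $L=\log(1/\varepsilon)$, $B=L/\eta$, and $Z=B^{K_1}$, with a constant $K_1$ to be chosen. We always have $\delta\ge c\varepsilon$, so $n_T\le C/\varepsilon$. We may therefore assume that $Z^8\le1/\varepsilon$. Define two ranges for $\rho$:

$$\text{(I)}\quad Z\sqrt\varepsilon<\rho<1/Z,\qquad\qquad\text{(II)}\quad Z\varepsilon<\rho<\sqrt\varepsilon/Z.$$

Call an iterate *exceptional* if it is in neither range. Call it *nearly exceptional* if this holds with $Z$ replaced by $3Z$.

At most $CZ^2$ iterates before $n_T$ are nearly exceptional. To see this, note that $\sum\delta_n\le C$.

- If $\rho_n\le3Z\varepsilon$, then $\delta_n\ge c/Z$.
- If $\rho_n$ is within a factor $3Z$ of $\sqrt\varepsilon$, then (3.4) gives $\delta_{n+1}\ge c/Z^2$.
- Summing (3.4) gives $\sum\rho_n\le C$, so $\rho_n\ge1/(3Z)$ at most $CZ$ times.

We claim that, from any iterate, a nearly exceptional iterate occurs within $C\log B$ steps with conditional probability at least $1/(4L)$.

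In range (I) we have $\rho_+\le C\rho^2$, so the iteration leaves this range within $C\log L$ steps. It is thus enough to start from an iterate $u_n$ in range (II). Condition on all the random variables except $\xi=\xi_n$. The later iterates are continuous functions of $\xi\in[0,1]$. Let $j\ge1$ be the least index for which $u_{n+j}$ is exceptional for some $\xi$. For each $i<j$, connectedness shows that $u_{n+i}$ lies in the same range for all $\xi$.

In both ranges $\delta\le C/Z$, so $x_{n+i}=x_n+O(i/Z)$. By (3.5) and (3.3), for $1\le i<j$ we have $r_{n+i+1}=M_i(r_{n+i})$ up to a relative error $Ci/Z$, where

$$M_i(r)=Q(r)\ \text{ in range (I)},\qquad M_i(r)=\frac{(\omega_{n+i}h\varepsilon)^2}{\|r\|^2}\,b(x_n)\ \text{ in range (II)}.$$

Here $Q$ is formed with $x_n$ and $\omega_{n+i}$. The maps $M_i$ do not depend on $\xi$, and are positively homogeneous of degree $2$ or $-2$. They magnify small relative errors by at most a constant factor. Up to a relative error $C/Z$, the vector $r_{n+1}$ is $e^{-2\eta\xi}$ times a fixed vector.

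So there is a constant $\Lambda$ such that $r_{n+i}$ is $\exp(\pm2^i\eta\xi)$ times a fixed vector, up to a relative error $\Lambda^i/Z$. This holds for $1\le i\le j$ as long as that error is small.

Let $k=\lceil\log_2B\rceil+2$, and choose $K_1$ so that $\Lambda^k/Z$ is small. A step from either range gives $\|r_+\|\ge cZ^2\varepsilon$, so $\rho_+/\|r_+\|$ is close to one. Hence there are numbers $a_i$, independent of $\xi$, with

$$\big|\log\rho_{n+i}-a_i\mp2^i\eta\xi\big|\le1/4,\qquad1\le i\le\min(j,k).$$

All values of $\log\rho$ lie in an interval of length $L+C$. Therefore $2^i\eta\le2L$ for these $i$, which forces $j<k$.

If $u_{n+j}$ is exceptional at $\xi_*$, then for $|\xi-\xi_*|\le1/(4L)$ the value of $\log\rho_{n+j}$ changes by at most one. For those $\xi$ the iterate is nearly exceptional. This proves the claim.

Finally, divide the steps into groups of $C\log B$. Each group that begins before $n_T$ contains a nearly exceptional iterate with conditional probability at least $1/(4L)$. At most $CZ^2+1$ of these groups can contain one. So $\mathbf E\,n_T\le CZ^2L\log B\le B^K$. □

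## 4. Examples.

We verify Assumption 2.1 for two families of problems with unbounded stiffness.

### 4.1. Slow-Fast Systems.

**Theorem 4.1.** *In (3.1), suppose that $\bar x(t)\to x^*$. Suppose that the eigenvalues of $g_y$ on the closure of the reduced trajectory, and those of $f_x-f_yg_y^{-1}g_x$ at $u^*=(x^*,\psi(x^*))$, have positive real parts. Then Assumption 2.1 holds with a single $\Gamma$ for all small $\varepsilon$, for $x_0=\bar x(0)$, and for all $y_0$ near $\psi(x_0)$.*

*If $h$ is small and $\|y_0-\psi(x_0)\|\le h^2$, then SER-B with $\delta_0=ch$ reaches error $\tau$ in $C(1/h+\phi(\tau))$ steps, where $c$ and $C$ are independent of $\varepsilon$ and $h$.*

*Proof.* Take $|(z_1,z_2)|=\|z_1\|+\varepsilon\|z_2\|$. Part 1 is immediate.

For Part 2, the matrix $(\varepsilon\lambda I+g_y)^{-1}$ is uniformly bounded for $\operatorname{Re}\lambda\ge0$. The Schur complement

$$\lambda I+f_x-f_y(\varepsilon\lambda I+g_y)^{-1}g_x$$

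has a bounded inverse when $|\lambda|$ is large. At $u^*$, for bounded $\lambda$, it is within $O(\varepsilon)$ of the invertible matrix $\lambda I+f_x-f_yg_y^{-1}g_x$.

Near the reduced trajectory, $u^*$ is the only zero of $(f,g)$, and it is nondegenerate. This gives $\|v-u^*\|\le C|F(v)|$ there.

It remains to locate the trajectory and bound its length. Along a solution, $r=g(u)$ satisfies $\varepsilon r'=-g_yr-\varepsilon g_xf$. The norms $\|\cdot\|_x$ of § 3 give

$$\|r(t)\|\le Ce^{-ct/\varepsilon}\|r(0)\|+C\int_0^te^{-c(t-\sigma)/\varepsilon}\|f(u(\sigma))\|\,d\sigma .$$

On any fixed interval $[0,T]$ it follows that $x=\bar x+O(\varepsilon)$, that $u$ stays near the reduced trajectory, and that its length is bounded uniformly in $\varepsilon$. If $T$ is large and then $\varepsilon$ is small, the same inequality shows that $\|u(T)-u^*\|+\|u'(T)\|$ is small. Now (2.7) controls the rest of the trajectory.

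Finally, (3.2) gives $\|s_0\|\le C(\delta_0+h^2)\le h$ for a suitable $c$, and Theorem 2.1 applies. □

If $b(x_0)\ne0$, then Theorem 3.1 applies to the same problem for some $T>0$. With the same initial point and the same growth limit $\gamma=2$, the number of SER-B steps stays bounded as $\varepsilon\to0$, while the number of SER-A steps grows at least like $\varepsilon^{-1/3}$.

### 4.2. The Navier–Stokes Equations.

Let $V$ be the space of divergence-free $H_0^1$ vector fields on a bounded Lipschitz domain in two or three dimensions. Write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ inner product and norm, and let $\|v\|=\|\nabla v\|_0$. For a force $f\in L^2$ and any fixed Reynolds number $\mathrm{Re}$, define

$$\langle\mathcal F(u),v\rangle=\mathrm{Re}^{-1}(\nabla u,\nabla v)+((u\cdot\nabla)u,v)-(f,v).$$

Let $V_k\subset V$ be finite-dimensional spaces such that $\operatorname{dist}(v,V_k)\to0$ for every $v\in V$. The Galerkin vector field $F_k$ on $V_k$ is defined by $(F_k(u),v)=\langle\mathcal F(u),v\rangle$ for $v\in V_k$. Let $u^k(t)$ be its trajectory from $u^k(0)=0$.

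**Theorem 4.2.** *Suppose that the solution of $u'+\mathcal F(u)=0$, $u(0)=0$, belongs to $H^1(0,T;V)$ for every $T$ and converges in $V$ to $u^*$. Suppose that $\lambda+\mathcal F'(u^*)$ is injective for $\operatorname{Re}\lambda\ge0$. Then there are $k_0,h_0,c,C>0$ with the following properties.*

*For $k\ge k_0$ the Galerkin trajectory has a limit $u^{k,*}$, and $u^{k,*}\to u^*$ in $V$. For all $k\ge k_0$ and $h\le h_0$, SER-B started at $0$, with the norm $\|\cdot\|$, $\gamma=\infty$, and $\delta_0=ch^2$, converges to $u^{k,*}$. It reaches error $\tau<1/10$ in at most*

$$C\big(1/h+\log\log(1/\tau)\big)$$

*steps.*

*Proof.* We check Assumption 2.1 with $|z|=\sup_{v\in V_k}(z,v)/\|v\|$. The approximation arguments are of a standard kind; compare [3, 10].

On bounded subsets of $V$, the derivative $\mathcal F'$ is bounded and Lipschitz continuous as a map into $L(V,V^*)$. The inequality $\|z\|_{L^4}^2\le C\|z\|_0^{1/2}\|z\|^{3/2}$ gives

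$$\langle\mathcal F'(v)z,z\rangle\ge c\|z\|^2-C\|z\|_0^2. \tag{4.1}$$

This proves Part 1 and the first half of Part 2 on bounded sets.

*The steady state.* Suppose that the discrete resolvent bound for $\mathcal F'(u^*)$ fails for arbitrarily large $k$. Then, along a subsequence, there are $\lambda_k$ with $\operatorname{Re}\lambda_k\ge0$ and $z_k$ in the complexification of $V_k$ with $\|z_k\|=1$, such that $(\lambda_k+\mathcal F'(u^*))z_k$ tends to zero in the dual norm of $V_k$.

Test with $\bar z_k$. By (4.1), $\|z_k\|_0\ge c$, and then $\lambda_k$ is bounded. Since $V$ embeds compactly in $L^2$, a weak limit of the $z_k$ is a nonzero null vector of some $\lambda+\mathcal F'(u^*)$ with $\operatorname{Re}\lambda\ge0$. This is a contradiction.

Let $P_k$ be the $V$-orthogonal projection onto $V_k$. The Newton–Kantorovich theorem at $P_ku^*$ now gives roots $u^{k,*}\to u^*$. The rest of Part 2 holds at these roots, and $\|v-u^{k,*}\|\le C|F_k(v)|$ on a ball of fixed radius about them.

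*Bounded time intervals.* Fix $T$, and work on the initial part of $[0,T]$ where $\|u^k-u\|\le1$. The velocity $w=(u^k)'$ satisfies

$$w'+F_k'(u^k)w=0,\qquad \|w(0)\|_0\le\|f\|_0.$$

By (4.1), $\int\|w\|^2dt\le C_T$. So the length is bounded, and $u^k-u$ is Hölder continuous in $V$ uniformly in $k$.

The defect of $P_ku$ in the Galerkin equation tends to zero in $L^2(0,T;V^*)$. By (4.1) and Gronwall's inequality, $\int\|u^k-u\|^2dt\to0$. Together with the Hölder bound and $u^k(0)=u(0)$, this gives $u^k\to u$ in $V$ uniformly on all of $[0,T]$.

*Large times.* Let $a>0$ be small. If $T$ and then $k$ are large, we have $\|u^k-u^{k,*}\|\le a$ on $[T,T+2]$, and hence $|w|\le Ca$ there. From (4.1) and $\|w\|_0^2\le|w|\,\|w\|$,

$$\frac d{dt}\big((t-T)^2\|w\|_0^2\big)+c(t-T)^2\|w\|^2\le C|w|^2,$$

with constants independent of $T$. Thus $\|w(t)\|\le Ca$ at some $t\in[T+1,T+2]$. By (2.7) the remaining length is at most $Ca$. The trajectory therefore converges to a root near $u^{k,*}$, which must be $u^{k,*}$ itself.

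Outside any ball about $u^*$, the exact trajectory is a compact set. The function $\mathcal F$ does not vanish there, because by uniqueness the solution would otherwise stop. The discrete dual norms of $\mathcal F$ converge uniformly on this set to its norm in $V^*$. So $|F_k|\ge c$ near the corresponding part of the Galerkin trajectory. This completes Part 3.

*The first step.* Testing (1.2) with $s_0$ gives $\|s_0\|^2\le C\delta_0\|f\|_0^2$. So $\delta_0=ch^2$ is admissible. Since $\log^3(1/h)\le C/h$, Theorem 2.1 gives the result. □

## 5. Conclusions.

Under Assumption 2.1, SER-B finds the steady state selected by the dynamics. The admissible step length does not depend on the stiffness, and the iteration count depends on it only through $\log(1/\delta_0)$. For the problems of § 4 the count is bounded uniformly in the singular perturbation parameter or in the mesh. SER-A can be slower by a power of the stiffness, because it reacts to the second-order residual created when a step leaves a curved slow manifold.

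We have treated exact Jacobians and linearly stable limits, without the projection step of [14]. The constants in Theorem 4.2 depend on the Reynolds number, and that theorem measures steps in the $H^1$ norm. Whether the polylogarithmic bound of Theorem 3.1 holds for unperturbed SER-A from most initial points remains open.
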